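# Sharp limits on how soon offline reactivation can begin in recurrent neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy path-integrating network can be made to reactivate by removing its input and doubling its noise variance. An awake animal that stands still also supplies no motion input, and then the same network must keep its output fixed. We determine how strongly this requirement delays reactivation. Consider $N$ neurons that hold their output at rest for $T$ time constants, where $N$ is fixed, $T\to\infty$, and weights and activity are at most $T^{o(1)}$. If the drift is a score function, as in the existing theory, reactivation cannot begin before time $T^{1/2-o(1)}$. This exponent is sharp, and momentum at the same sampling temperature does not lower it. For arbitrary rate networks without inhibitory self-connections, the limit is $(8-o(1))\ln T/N$. We construct ReLU networks that attain the constant $8$ to any accuracy once $N$ is large, and whose reactivation then follows prescribed directed dynamics at any chosen speed. The logarithmic bound comes from a sharp inequality that compares a diffusion at two noise levels and depends on the drift only through its divergence.

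## 1 Introduction

Circuits that track position and heading during behavior continue to traverse their representations during sleep (Peyrache et al., 2015). This activity can be ordered, and much faster than the behavior it resembles (Nádasdy et al., 1999). Yet an integrator must also be able to stay put. When the animal is awake and motionless, any movement of its estimate is an error.

Krishna et al. (2024) gave an account of reactivation in which the circuit is not altered at sleep onset. Greedy optimization of a path integration loss produces a drift proportional to the score of the waking distribution. With zero input and doubled noise variance, this drift performs Langevin sampling. Their theory concerns the stationary distribution, and they leave the timescale and transition structure of reactivation open. Casco-Rodriguez et al. (2026a,b) obtained temporally compressed replay by adding momentum to the trained network. Neither study determines how fast reactivation can be in a network that must also hold still.

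In this study, we answer that question for the *latency*, the time from the onset of quiescence until the output first leaves the value it was holding. The table summarizes our results for doubled variance, in the regime described in the abstract.

| Network class | Least possible latency | Attained by |
|---|---|---|
| Score drift, with or without momentum | $T^{1/2+o(1)}$ | one neuron |
| Rate networks without inhibitory self-connections | $(8+o(1))\ln T/N$ | ReLU networks, as $T\to\infty$ and then $N\to\infty$ |

Thus the latency of the Langevin mechanism can be improved exponentially, with the same change of input and noise. The improvement requires leaving the class of score networks.

Several earlier results are close to ours. The square root is the familiar Arrhenius scaling for a fixed potential under vanishing noise (Freidlin & Wentzell, 2012). We prove it for potentials that vary freely with $T$, including at the scale of the noise. The logarithmic law has the form of Lorden's (1971) bound for change detection, and our construction implements Page's (1954) cumulative sum test. Lorden's bound gives nothing here, because an ideal observer reads the noise variance from an arbitrarily short path. Our task is to find the finite rate at which a network can act on its own noise.

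Bogachev et al. (2016) bound the relative entropy between diffusions with different noise by a Fisher information integral. Ren & Wang (2023) give bounds whose constants depend on the regularity of the drift. Dechant & Sasa (2020) treat temperature changes to first order. The inequality we prove has no dependence on the Lipschitz constant, allows finite changes of noise, and has the optimal exponents for rare events.

## 2 Mathematical Results

### 2.1 Setup and variables

We choose units in which the neural time constant and the waking noise amplitude equal one. Without input, the activity $\mathbf r\in\mathbb R^N$ obeys

$$
d\mathbf r=\mathbf b(\mathbf r)\,dt+d\mathbf B\quad\text{(waking rest)},\qquad
d\tilde{\mathbf r}=\mathbf b(\tilde{\mathbf r})\,dt+\sqrt\kappa\,d\mathbf B\quad\text{(quiescence)}.\tag{1}
$$

Here $\mathbf b$ is globally Lipschitz, $\mathbf B$ is standard Brownian motion, and $\kappa>1$. The output is $\mathbf o=\mathbf D\mathbf r$. We write

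$$
c=\frac{(\kappa-1)^2}{4\kappa}=\sinh^2\!\big(\tfrac12\ln\kappa\big).
$$

Krishna et al. take $\kappa=2$, for which $c=1/8$.

We say that the network has *contraction at most $\Lambda$* if $\operatorname{div}\mathbf b\ge-\Lambda$ almost everywhere. A *rate network* with velocity input $\mathbf v$ has drift

$$
-\mathbf r+\phi\big(\mathbf W^{rec}\mathbf r+\mathbf W^{in}\mathbf v+\mathbf I\big),\tag{2}
$$

where $\phi$ is nondecreasing and 1-Lipschitz and $\mathbf I$ is a bias. Its contraction is at most $N+\sum_i\max(0,-W^{rec}_{ii})$. Without inhibitory self-connections we may therefore take $\Lambda=N$, whatever the other weights are.

The animal stops at time $0$, with target output $\mathbf o_*$. The law of $\mathbf r(0)$ is arbitrary. For a tolerance $\varepsilon>0$ and an activity range $K\ge2$, define

$$
\mathcal B=[-K,K]^N,\qquad S=\{\mathbf x\in\mathcal B:|\mathbf D\mathbf x-\mathbf o_*|\le\varepsilon\},\qquad \zeta=\inf\{t:\mathbf r(t)\notin S\}.
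$$

Quiescence starts at an independent time $u$, uniform on $[0,T]$, so that $\tilde{\mathbf r}(0)=\mathbf r(u)$. The latency is

$$
R=\inf\{t:|\mathbf D\tilde{\mathbf r}(t)-\mathbf o_*|\ge2\varepsilon\}.
$$

Before time $R$, the network has not reactivated any distant output.

In asymptotic statements, $N,\kappa,\varepsilon$ are fixed, $T\to\infty$, and the network may depend on $T$. "With high probability" means with probability tending to one. A family of networks is *admissible* if, for some $K=T^{o(1)}$:

- **(A1) Retention.** With high probability, $\zeta>T$.
- **(A2) Moderate resources.** The quantities $|\mathbf b(0)|$, $\operatorname{Lip}(\mathbf b)$ and $\|\mathbf D\|$ are at most $K$. With high probability, $\tilde{\mathbf r}$ stays in $\mathcal B$ on $[0,T]$.

We first compare the two processes in Eq. 1, and use the comparison to bound the latency of general networks. We then prove the stronger bound for score networks.

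### 2.2 Deriving the comparison inequality

**Theorem 1.** *Let $\mathbf b$ be Lipschitz with contraction at most $\Lambda$. Start both processes in Eq. 1 from the same density, bounded by $M$, and let $p_t,\tilde p_t$ be their laws at time $t$. For every Borel set $E$ of finite positive volume $|E|$ and every $\theta\in(0,1)$,*

$$
\tilde p_t(E)\le\big(M|E|e^{\Lambda t}\big)^{\theta}\,p_t(E)^{\beta},\qquad \beta=\frac{\theta(1-\theta)}{c+\theta}.\tag{3}
$$

*Consequently, for every positive $V\ge\Lambda t+\ln(M|E|)$,*

$$
\operatorname{arsinh}\sqrt{\frac{\ln(1/\tilde p_t(E))}{V}}\ \ge\ \operatorname{arsinh}\sqrt{\frac{\ln(1/p_t(E))}{V}}-\frac12\ln\kappa.\tag{4}
$$

Suppl. Section A shows that the whole nontrivial range of Eq. 4 is asymptotically attained. The proof uses heat-flow monotonicity, a method developed for Young-type inequalities (Carlen et al., 2004; Bennett & Bez, 2009).

*Proof.* Set $a=(c+\theta)/(c(1-\theta))$ and $k=\theta/c$. Then

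$$
\frac1a+\beta+\theta=1,\qquad \frac ka=\beta,\qquad a-k-1=akc=a\theta.\tag{5}
$$

For bounded densities $q,p$, let $\Psi(q,p)=\int q^ap^{-k}$, where the integrand is zero wherever $q=0$. We follow $\Psi$ under noise and under drift separately.

**Noise.** Let $\mathcal N_s$ be the centered isotropic Gaussian with variance $s$ per coordinate. We claim that

$$
\Psi(q*\mathcal N_{\kappa s},\,p*\mathcal N_s)\le\Psi(q,p).\tag{6}
$$

Fix $\delta>0$, and put $q_s=q*\mathcal N_{\kappa s}$ and $f_s=p*\mathcal N_s+\delta$. For $s>0$, the density $q_s$ is smooth and bounded, with integrable derivatives and finite Fisher information. The function $f_s$ is at least $\delta$ and has bounded derivatives. We may therefore differentiate under the integral and integrate by parts. With $X=\nabla\ln q_s$ and $Z=\nabla\ln f_s$, this gives

$$
\frac{d}{ds}\int q_s^af_s^{-k}
=-\frac12\int q_s^af_s^{-k}\Big[\kappa a(a-1)|X|^2-ak(\kappa+1)\,X\!\cdot\! Z+k(k+1)|Z|^2\Big].
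$$

By Eq. 5,

$$
(a-1)(k+1)=ak(1+c)=ak\,\frac{(\kappa+1)^2}{4\kappa}.
$$

The bracket is therefore the perfect square $\big|\sqrt{\kappa a(a-1)}\,X-\sqrt{k(k+1)}\,Z\big|^2$, and the integral is nonincreasing. It is continuous at $s=0$, since $q_s\to q$ in $L^a$ and $f_s\to p+\delta$ in measure. Letting $\delta\downarrow0$ proves Eq. 6.

**Drift.** Suppose that $\mathbf b$ is smooth. Its time-$\Delta$ flow has Jacobian determinant $J\ge e^{-\Lambda\Delta}$. Transporting both densities by the flow changes $\Psi$ to

$$
\int q^ap^{-k}J^{-(a-k-1)}\le e^{a\theta\Lambda\Delta}\,\Psi(q,p).
$$

**Combining the steps.** Initially $q=p$, so $\Psi\le M^{a-k-1}=M^{a\theta}$. Alternating drift and noise steps of length $\Delta$ up to time $t$ gives $\Psi\le(Me^{\Lambda t})^{a\theta}$. Hölder's inequality, with the exponents in Eq. 5, gives

$$
q(E)\le\Psi(q,p)^{1/a}\,p(E)^\beta\,|E|^\theta.
$$

This is Eq. 3 for the splitting scheme.

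The scheme converges in law to Eq. 1 as $\Delta\to0$. Mollifying a Lipschitz drift preserves the bound on its divergence, and the resulting diffusions also converge in law. Eq. 3 survives both limits. Indeed, for compact $E$, apply the portmanteau theorem to an open neighborhood of $E$ on the left and to its closure on the right, and then shrink the neighborhood. Inner regularity extends the inequality to Borel sets.

**Optimizing the exponent.** Write $x=\ln(1/p_t(E))=V\sinh^2\psi$ and $\varphi=\frac12\ln\kappa$. Eq. 4 is immediate if $\psi\le\varphi$ or $x=\infty$. Otherwise, with $y=c+\theta$, Eq. 3 gives

$$
\ln\frac1{\tilde p_t(E)}\ge\beta x-\theta V=(1+2c)x+cV-y(x+V)-\frac{c(1+c)x}{y}.
$$

Choose $y=\sinh\varphi\cosh\varphi\tanh\psi$, which lies in $(c,1+c)$. The right side becomes $V\sinh^2(\psi-\varphi)$. ∎

One time constant of rest supplies the bounded density that Theorem 1 needs. The next argument adapts the rearrangement method of Hess-Childs et al. (2025) for divergence-free drifts.

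**Lemma 2.** *If the contraction is at most $\Lambda$, where $\Lambda\ge N$, then from any starting point $\mathbf r(1)$ has a density bounded by $(\Lambda/N)^{N/2}$.*

*Proof.* Write $p\prec v$ if $p(E)\le\mathcal N_v(E^*)$ for all $E$, where $E^*$ is the centered ball of volume $|E|$. In the splitting scheme, $p\prec\Delta$ after the first noise step.

Preimages under a drift step have volume at most $e^{\Lambda\Delta}|E|$, so this step replaces $v$ by $ve^{-2\Lambda\Delta/N}$. A noise step replaces $v$ by $v+\Delta$, because

$$
(p*\mathcal N_\Delta)(E)\le\int p^*\,(1_{E^*}*\mathcal N_\Delta)\le\int\mathcal N_v\,(1_{E^*}*\mathcal N_\Delta).
$$

The first inequality is Riesz's, with $p^*$ the symmetric decreasing rearrangement of $p$. The second holds because $1_{E^*}*\mathcal N_\Delta$ is a superposition of indicators of centered balls.

At time $N/\Lambda$, the limiting variance is $v=N(1-e^{-2})/(2\Lambda)$, and $2\pi v\ge N/\Lambda$. The density bound $(2\pi v)^{-N/2}$ passes to the weak limits used above. The Markov property extends it to time $1$. ∎

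### 2.3 Bounding the latency of general networks

**Theorem 3.** *Let the contraction be at most $\Lambda$, where $\Lambda\ge N$, and let $\mathcal G=\{u\ge1,\ \zeta>u-1\}$. For all $T,t>0$ and $\theta\in(0,1)$, with $\beta$ as in Eq. 3,*

$$
\mathbb P\big(\mathcal G,\ \tilde{\mathbf r}(t)\in\mathcal B\setminus S\big)\le e^{\theta V}\Big(\frac{t+1}{T}\Big)^{\beta},\qquad V=\Lambda t+N\ln\big(2K\sqrt{\Lambda/N}\big).\tag{7}
$$

*For an admissible family with fixed $\Lambda$, and any fixed $\eta\in(0,1)$, with high probability*

$$
R\ \ge\ (1-\eta)\,\frac{4\kappa}{(\kappa-1)^2}\,\frac{\ln T}{\Lambda}.\tag{8}
$$

*Proof.* Let $E=\mathcal B\setminus S$. Condition on $u$ and on the resting path up to time $u-1$, which together determine $\mathcal G$. Let $P$ be the conditional probability that $\mathbf r(u+t)\in E$ if rest continues. On $\mathcal G$, Lemma 2 and Theorem 1 bound the conditional probability of $\tilde{\mathbf r}(t)\in E$ by $e^{\theta V}P^\beta$. Since $u$ is uniform and independent of $\zeta$,

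$$
\mathbb E[1_{\mathcal G}P]\le\mathbb P(u-1<\zeta\le u+t)\le\frac{t+1}{T}.
$$

As $\beta<1$, Jensen's inequality proves Eq. 7.

Now let $t_\eta=(1-\eta)\ln T/(c\Lambda)$. Since $\beta/\theta\to1/c$ as $\theta\to0$, we can fix $\theta$ so that $\delta=\beta-\theta(1-\eta)/c$ is positive. The right side of Eq. 7 is then at most $T^{-\delta+o(1)}$, uniformly for $t\le t_\eta$.

Take a union bound over a grid of mesh $T^{-\delta/2}$ in $[0,t_\eta]$. By (A1) and (A2), with high probability $\tilde{\mathbf r}\in S$ at every grid point. The drift is $T^{o(1)}$ on $\mathcal B$, and with high probability $\mathbf B$ oscillates by at most $T^{-\delta/8}$ in every grid interval. The output therefore moves by $o(1)$ between grid points, so $R>t_\eta$. ∎

Eq. 7 needs no bound on the weights, and it limits how far the factor of two can be reduced. Suppose that its left side is at least $1/2$ and that $t+1<T$. Optimizing $\theta$ as in Theorem 1 gives

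$$
\tfrac12\ln\kappa\ \ge\ \operatorname{arsinh}\sqrt{\frac{\ln(T/(t+1))}{V}}-\operatorname{arsinh}\sqrt{\frac{\ln2}{V}}.\tag{9}
$$

### 2.4 Bounding the latency of score networks

A *score network* has $\mathbf b=-\frac12\nabla U$ with $U\in C^2$. It is reversible for the measure $e^{-U}d\mathbf x$ at rest, and for $e^{-U/\kappa}d\mathbf x$ in quiescence. The continuous-time dynamics of Krishna et al. are the case $U=-2\ln p$, $\kappa=2$.

We also allow the quiescent dynamics to be replaced by underdamped sampling of the same measure:

$$
d\tilde{\mathbf r}=\mathbf y\,dt,\qquad m\,d\mathbf y=-\big(\kappa^{-1}\nabla U(\tilde{\mathbf r})+\gamma\mathbf y\big)dt+\sqrt{2\gamma}\,d\mathbf B.\tag{10}
$$

Here $m\ge1/K$, the friction $\gamma\ge0$ is arbitrary, and $\mathbf y(0)\sim\mathcal N_{1/m}$ independently. These dynamics preserve $e^{-U/\kappa}d\mathbf x\otimes\mathcal N_{1/m}$.

**Theorem 4.** *For an admissible family of score networks and any fixed $\eta>0$, with high probability $R\ge T^{1/\kappa-\eta}$. The same holds when quiescence follows Eq. 10.*

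Suppl. Section B attains this exponent. The proof shows that retention forces an energy barrier around the resting state, by an effective resistance argument (see Doyle & Snell, 1984). It then bounds the time needed to climb that barrier.

*Proof.* On $\mathcal B'=[-K-1,K+1]^N$ we have

$$
|\nabla U|\le L:=2K\big(1+\sqrt N(K+1)\big),\qquad|\nabla^2U|\le2NK,
$$

where $\nabla^2$ is the Laplacian. Tile space by closed cubes of side $\ell=\min(1,\varepsilon)/(4\sqrt NL)$. Call two cubes *neighbors* if they intersect, and call a cube *inner* if it meets $S$.

There are $J=T^{o(1)}$ inner cubes, and the output error is below $2\varepsilon$ on their union $\Omega$. Each inner cube and its neighbors lie in $\mathcal B'$, and $U$ varies by at most $1$ across any such pair. Write $U_Q$ for the value of $U$ at the center of $Q$.

Fix $\delta\in(0,1/2)$ and set $h=(1-\delta)\ln T$. Call an inner cube $Q$ *shallow* if there is a chain of distinct neighboring cubes $Q=Q_0,\dots,Q_k$ in which only $Q_k$ is not inner and every $U_{Q_j}\le U_Q+h$. Such a chain has $k\le J$.

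**The resting state is rarely shallow.** Let $P$ be the resting transition kernel over time $\ell^2$. By Girsanov's and Itô's formulas, its density is

$$
\mathcal N_{\ell^2}(\mathbf x'-\mathbf x)\,e^{(U(\mathbf x)-U(\mathbf x'))/2}\;\mathbb E\exp\int_0^{\ell^2}\Big(\tfrac14\nabla^2U-\tfrac18|\nabla U|^2\Big),
$$

where the integral is along a Brownian bridge from $\mathbf x$ to $\mathbf x'$. Restrict the expectation to bridges that stay within $\sqrt N\ell$ of the segment joining these points. For $\mathbf x$ in an inner cube and $\mathbf x'$ in the same or a neighboring cube, this gives

$$
P(\mathbf x,d\mathbf x')\ge c_1\ell^{-N}d\mathbf x',\qquad c_1=c_1(N)\in(0,1).\tag{11}
$$

Let $Q$ be shallow, and kill the chain with kernel $P$ when it leaves $\Omega$. Let $w(\mathbf x)$ be its expected number of visits to $Q$, discounted by a factor $\rho<1$ per step. Then $w=1_\Omega(1_Q+\rho Pw)$. With inner products in $L^2(e^{-U})$, reversibility gives

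$$
\tfrac12\iint\big(w(\mathbf x)-w(\mathbf x')\big)^2e^{-U(\mathbf x)}P(\mathbf x,d\mathbf x')\,d\mathbf x=\langle w,w-Pw\rangle\le\langle w,1_Q\rangle.
$$

Let $\bar w_j$ be the Lebesgue average of $w$ on $Q_j$, so that $\bar w_k=0$. By Eq. 11 and the Cauchy–Schwarz inequality, the left side is at least

$$
\frac{c_1}{2}\,\ell^Ne^{-U_Q-h-1}\sum_{j<k}(\bar w_j-\bar w_{j+1})^2\ \ge\ \frac{c_1}{2J}\,\ell^Ne^{-U_Q-h-1}\,\bar w_0^2.
$$

The right side is at most $\ell^Ne^{-U_Q+1}\bar w_0$. Hence $\bar w_0=O(Je^h)$.

The supremum of $w$ equals its supremum over $Q$. On $Q$, Eq. 11 gives $w\le1+c_1\bar w_0+(1-c_1)\sup w$. Thus $\sup w\le\bar w_0+1/c_1=O(Je^h)$, uniformly in $\rho$.

Let $\rho\uparrow1$, apply this bound to the samples $\mathbf r(t_0+j\ell^2)$, and integrate over $t_0\in[0,\ell^2)$. The expected time spent in $Q$ before $\zeta$ is $O(Je^h)$. Summing over cubes,

$$
\mathbb P\big(u<\zeta,\ \mathbf r(u)\text{ lies in a shallow cube}\big)=O(J^2e^h/T)\to0.
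$$

**Leaving any other inner cube is slow.** Suppose that $\mathbf r(u)$ lies in an inner cube $Q$ that is not shallow. By time $R$, the quiescent path touches a cube that is not inner. The cubes met up to the first such contact contain a chain from $Q$ to a cube that is not inner. As $Q$ is not shallow, the path must reach $\{U\ge U_Q+h-1\}$ before leaving $\mathcal B'$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Put $f=\psi(U-U_Q-h)$, which vanishes on $Q$ for large $T$. On $\mathcal B'$, the generator $\mathcal L$ of either quiescent process satisfies

$$
|\mathcal Lf|\le T^{o(1)}(1+|\mathbf y|)\,1\{U\ge U_Q+h-2\},
$$

where $\mathbf y=0$ in the absence of momentum.

Lemma 2 applies with $\Lambda=NK$. On the event $\{u\ge1,\ \mathbf r(u)\in Q\}$, the law of $\tilde{\mathbf r}(0)$ is therefore dominated by $K^{N/2}e^{(U_Q+1-U)/\kappa}d\mathbf x$. This measure is invariant, after multiplication by $\mathcal N_{1/m}$ in the case of Eq. 10, so the domination persists at all times. Dynkin's formula now gives

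$$
\mathbb P\big(u\ge1,\ \mathbf r(u)\in Q,\ R\le t\big)\le t\,T^{o(1)}\,|\mathcal B'|\,e^{-h/\kappa}.\tag{12}
$$

Take $t=T^{(1-2\delta)/\kappa}$ and sum over the at most $J$ choices of $Q$. The sum tends to zero. Together with (A1), this proves the theorem, since $\delta$ is arbitrary. ∎

## 3 Network Construction Setup

We now show that Eq. 8 is sharp, even for networks that also path integrate and reproduce the transition structure of a given behavior.

**Waking task.** During $[-T_0,0]$, the stimulus $\mathbf s$ follows any path in $[-1,1]^d$ with speed at most $v_{\max}$. It then stops. The network's initial state encodes $\mathbf s(-T_0)$, its input is $\mathbf v=d\mathbf s/dt$, and its target is $\mathbf s$.

**Behavior to be reactivated.** We prescribe dynamics

$$
\frac{d\mathbf s}{dt}=F(\mathbf s)+\chi\operatorname{clip}(\boldsymbol\xi),\qquad d\boldsymbol\xi=-\lambda\boldsymbol\xi\,dt+\sqrt{2\lambda}\,d\mathbf B'.\tag{13}
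$$

Here $F$ is Lipschitz, $\chi\ge0$, $\lambda>0$, and clip truncates each coordinate to $[-1,1]$. We require confinement: $s_iF_i(\mathbf s)<-\chi|s_i|$ whenever $|s_i|\ge1$. The field $F$ need not be a gradient, so the behavior can run laps. Multiplying $F,\chi,\lambda$ by a common factor compresses it in time by that factor.

**Theorem 5.** *Fix $\kappa>1$, $\varepsilon,\eta\in(0,1)$, the waking task, and a behavior as in Eq. 13. For every sufficiently large $N$, there is an admissible family of $N$-neuron ReLU rate networks, with biases and no self-connections, for which $K=O(\ln^4T)$. With high probability, uniformly over stimulus paths and onset times $u\in[0,T]$:*

1. *The error $|\mathbf o-\mathbf s|$ is at most $\varepsilon$ throughout $[-T_0,u]$.*
2. *Let $t_*=(1+\eta)\ln T/(cN)$. Throughout $[u+t_*,u+T]$, the output is within $\varepsilon$ of a curve $\mathbf z$ satisfying*
$$
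\big|\dot{\mathbf z}-F(\mathbf z)-\chi\operatorname{clip}(\boldsymbol\xi)\big|\le\varepsilon,
$$
*where $\boldsymbol\xi$ obeys Eq. 13 and is driven by the network's own noise.*

We specify the network here and verify the theorem in Section 4. In both sections, $\mathbf r$ denotes the full trajectory, whose noise variance changes at time $u$. Put $\Gamma=\ln T$ and fix a small $\delta\in(0,\min(1,c/4))$. Implied constants may depend on everything except $T$, $u$ and the stimulus path.

**Noise sensor.** A pool of $n$ neurons has weight $-(1-\delta)$ between distinct members and bias $\omega\Gamma$, where $\omega=1+(1-\delta)(n-1)$. While its preactivations are positive, the pool is a stable linear system with equilibrium activity $\Gamma$. Its mean $\bar r$ relaxes at rate $\omega$, and every other mode relaxes at rate $\delta$. Mutual inhibition thus concentrates almost all of the pool's contraction in one mode. The variable $Y=\sqrt{2\omega n}\,(\bar r-\Gamma)$ obeys

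$$
dY=-\omega Y\,dt+\sqrt{2\omega}\,dB\tag{14}
$$

during waking. In quiescence its stationary variance rises from $1$ to $\kappa$.

**Auxiliary pools.** All other neurons belong to pools of a fixed size $n_0$, whose members share their external input and initial state. A self-weight $w$ is implemented by weights $w/(n_0-1)$ between distinct members. All self-weights below are bounded independently of $n$ and $T$, and we choose $n_0$ so that each satisfies $|w|\le(n_0-1)/2$.

We use $d$ pools with self-weight $1-\lambda$ and bias $\lambda\Gamma$. In their linear regime, the variables $\xi_i=\sqrt{2\lambda n_0/\kappa}\,(\bar r_i-\Gamma)$ obey Eq. 13 in quiescence. These pools and the sensor start at activity $\Gamma$.

We call the remaining pools *units*. To analyze them, write $\mathbf r=\hat{\mathbf r}+\mathbf n$, where $\mathbf n$ starts at zero, has drift $-\mathbf n$, and receives the injected noise. Then $\hat{\mathbf r}$ solves an ordinary differential equation.

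A stable linear system with bounded noise has maximum $O(\sqrt\Gamma)$ over a time $O(T)$, with high probability. We therefore work on the event that every $|n_i|$, and every deviation of the linear pools from $\Gamma$, stays below $\Gamma^{2/3}$. On this event the linear pools never leave their linear regime.

Within a unit, the difference $e$ between two components of $\hat{\mathbf r}$ satisfies

$$
\frac{d|e|}{dt}\le-|e|+\tfrac12\big(|e|+2\Gamma^{2/3}\big),
$$

so $|e|\le2\Gamma^{2/3}$. Assign to each unit the variable $x=\Gamma^{-2}\times(\text{pool mean of }\hat{\mathbf r})$.

Let $\mu$ be an affine function of the unit variables, $Y$, $\boldsymbol\xi$ and $\mathbf v$. A unit *with argument $\mu$* receives the preactivation $\Gamma^2\mu$, computed from the actual pool means, with its self-weight implemented as above. It obeys

$$
\dot x=-x+\operatorname{ReLU}(\mu)+\text{error}.\tag{15}
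$$

The error is $O(\Gamma^{-4/3})$ if the coefficients of the unit variables in $\mu$ are $O(1)$. It is $O(\Gamma^{-1/3})$ if they are $O(\Gamma)$. No larger coefficients occur.

Write $[\mu]=\min(1,\max(0,\mu))$. The difference $X$ of two units with arguments $\mu$ and $\mu-1$ is a *ramp*, and satisfies $\dot X=-X+[\mu]+o(1)$. Finite sums $\sum_jc_j[\mu_j]$ approximate continuous functions uniformly on cubes (Cybenko, 1989).

**Accumulator and gate.** Let $\alpha=(\kappa-1)/(2\kappa)$, so that $\alpha(1-\alpha)\kappa-\alpha=c$. By truncation and piecewise linear approximation, there is a finite sum $g(y)=\sum_jc_j[\mu_j(y)]$ with

$$
g(y)+\delta\le\alpha(1-\alpha)y^2-\alpha,\qquad \int g\,d\mathcal N_\kappa\ge c-2\delta.\tag{16}
$$

The corresponding sum of ramps $H$ obeys $\dot H=-H+g(Y)+o(1)$, and is bounded. The accumulator $A$ is a unit with argument $(1-\Gamma^{-2})A+\omega H$. Hence

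$$
\dot A=\max\big(-A,\ \omega H-\Gamma^{-2}A\big)+o(1).\tag{17}
$$

The gate $G$ is a ramp with argument $(1+\delta)\Gamma+1-A$. Initially $H=A=0$ and $G=1$.

**Integrator.** For each coordinate, define $z_i=x_i-x_i'+\sum_jc_{ij}X_j$. The unit $x_i$ has argument $z_i+v_i+\Gamma$, the unit $x_i'$ has argument $\Gamma$, and the $X_j$ are ramps with arguments $\mu_j$. As in Eliasmith (2005), the feedback cancels the leak. While $\mathbf z$ is bounded,

$$
\dot z_i=v_i+\sum_jc_{ij}[\mu_j]+o(1).\tag{18}
$$

The output is the same linear combination of the actual pool means, so $\mathbf o=\mathbf z+o(1)$. We initialize $\mathbf z$ at $\mathbf s(-T_0)$. The sum in Eq. 18 has three parts.

- *Pinning.* A piecewise linear function of $z_i$, bounded by $\varepsilon_1$, takes the value $(-1)^k\varepsilon_1$ at each point $k\varepsilon_1\in[-2,2]$. Here $\varepsilon_1$ is a small constant. Stabilizing an integrator with discrete attractors follows Koulakov et al. (2002) and Kilpatrick et al. (2013).
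- *Replay.* A sum of ramp functions approximates $F(\mathbf z)$ within $\varepsilon_1$ on $[-3,3]^d$ and represents $\chi\operatorname{clip}(\boldsymbol\xi)$ exactly. We subtract $\Gamma G$ from every argument in this sum.
- *Walls.* We add $-C_w([z_i-2]-[-z_i-2])$. The constant $C_w$ exceeds by $1$ the sum of the absolute values of all pinning and replay coefficients.

The total number $N_0$ of auxiliary neurons is independent of $n$ and $T$, and $N=n+N_0$.

## 4 Network Construction Results

**The gate stays closed during waking.** By Itô's formula and Eq. 14, for $t\ge t'$ the process

$$
\exp\Big(\tfrac\alpha2Y_t^2+\omega\int_{t'}^t\big(\alpha(1-\alpha)Y^2-\alpha\big)\Big)\tag{19}
$$

is a positive local martingale. Its initial expectation is at most $(1-\alpha)^{-1/2}$, because $Y_{t'}$ is centered Gaussian with variance at most $1$.

Apply the maximal inequality and Eq. 16, and take a union bound over $O(T)$ starting times at unit spacing. Intermediate starting times cost $O(1)$, since $g$ is bounded. With probability $1-O(T^{-\delta/2})$,

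$$
\omega\int_{t'}^t\big(g(Y)+\delta\big)\le(1+\delta/2)\Gamma+O(1)\qquad\text{for all }-T_0\le t'\le t\le u.\tag{20}
$$

Integrating the equation for $H$ gives

$$
\int_{t'}^tH=\int_{t'}^tg(Y)+O(1)+o(1)(t-t').\tag{21}
$$

When $A$ exceeds a fixed constant, Eq. 17 gives $\dot A\le\omega H+o(1)$. Integrate from the last time $A$ was below that constant. Eqs. 20 and 21 show that $A<(1+\delta)\Gamma$ up to time $u$, and hence $G=1+o(1)$. Since $|\boldsymbol\xi|=O(\Gamma^{2/3})$, all replay arguments are negative.

**The network integrates and holds its output.** During movement, Eq. 18 reads $\dot z_i=v_i+\text{pinning}+o(1)$. The accumulated error is at most $2\varepsilon_1T_0$ per coordinate.

During rest, $z_i$ cannot move upward through a point where the pinning equals $-\varepsilon_1$, or downward through one where it equals $\varepsilon_1$. It therefore moves by at most $2\varepsilon_1$. Choose $\varepsilon_1$ so that $2\sqrt d\,\varepsilon_1(T_0+1)\le\varepsilon/2$. The walls then remain inactive, and part 1 of Theorem 5 follows.

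**The gate opens on time and stays open.** After time $u$, couple $Y$ to a stationary solution $Y'$ of variance $\kappa$ driven by the same noise. Their difference decays exponentially, so $\int_u^\infty|g(Y)-g(Y')|$ is bounded in probability.

The covariance operator of $Y'$ is bounded on $L^2$, and $\int_{t'}^tg(Y')$ is an $O(\sqrt{t-t'})$-Lipschitz function of the path in $L^2$. Gaussian concentration and Eq. 16 give, for $y\ge0$,

$$
\mathbb P\Big(\int_{t'}^tg(Y')<(c-3\delta)(t-t')-y\Big)\le\exp\Big(-\frac{\delta^2(t-t')+2\delta y}{C}\Big).
$$

Sum this over integer values of $t-t'$. Use $y=\sqrt\Gamma$ for $t'=u$, and $y=\Gamma^{4/3}$ for the other $O(T)$ starting times at unit spacing. Combining the result with Eqs. 17 and 21, we obtain with high probability

$$
A(t)-A(t')\ \ge\ \omega(c-4\delta)(t-t')-\begin{cases}O(\sqrt\Gamma),&t'=u,\\ O(\Gamma^{4/3}),&t'>u,\end{cases}\tag{22}
$$

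on every interval $[t',t]\subset[u,u+T]$ on which $A\le\Gamma^{3/2}$. On such intervals the leak $\Gamma^{-2}A$ is $o(1)$.

Set $t_1=(1+2\delta)\Gamma/(\omega(c-4\delta))$, and let $t\in[u+t_1,u+T]$. If $A$ has not yet reached $\Gamma^{3/2}$, the first case of Eq. 22 gives $A(t)\ge(1+2\delta)\Gamma-O(\sqrt\Gamma)$. Otherwise, either $A(t)\ge\Gamma^{3/2}$, or the second case applies from the last visit to that level and gives $A(t)\ge\Gamma^{3/2}-O(\Gamma^{4/3})$.

In every case $A(t)\ge(1+\delta)\Gamma+1$, so $\dot G=-G+O(\Gamma^{-4/3})$. It follows that $\Gamma G=o(1)$ from time $u+t_1+\sqrt\Gamma$ onward.

**The output follows the prescribed behavior.** The walls keep $\mathbf z$ in $[-3,3]^d$ throughout quiescence, whatever the state of the gate. Once $\Gamma G=o(1)$, Eq. 18 becomes

$$
\dot{\mathbf z}=F(\mathbf z)+\chi\operatorname{clip}(\boldsymbol\xi)+\text{walls}+\mathbf e,\qquad|\mathbf e|\le(\sqrt d+1)\varepsilon_1+o(1).
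$$

By compactness, the confinement condition holds with a positive margin on $[-3,3]^d$. Decrease $\varepsilon_1$ so that $|\mathbf e|$ is below both $\varepsilon$ and half this margin. The walls point inward, so $\mathbf z$ enters $[-1,1]^d$ within time $O(1)$ and stays there. The walls vanish on that cube.

Part 2 therefore holds after a delay of $t_1+O(\sqrt\Gamma)$. Since $\omega\ge(1-\delta)(N-N_0)$, this delay is below $t_*$ if we choose first $\delta$ small, then $N$ large, and then $T$ large.

Finally, Eq. 17 gives $A=O(\Gamma^2)$. All unit arguments, and hence all unit variables, are then $O(\Gamma^2)$. Activity, weights and biases are $O(\Gamma^4)$, which verifies (A2). Part 1 with $u=T$ verifies (A1). This completes the proof of Theorem 5. ∎

**The constant in Theorem 3 is optimal.** Choose a behavior with $|F_1|\ge\chi+2\varepsilon$ on the ball of radius $3\varepsilon$ around $\mathbf s(0)$. After time $u+t_*$, the curve $\mathbf z$ can remain in that ball for only $O(1)$ time. Thus, with high probability,

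$$
R\le(1+\eta)\frac{\ln T}{cN}+O(1).
$$

These networks have $\Lambda=N$, so the constant $4\kappa/(\kappa-1)^2$ in Eq. 8 cannot be increased.

## 5 Discussion

We have found the least latency with which added noise can start reactivation, both for score networks and for large rate networks. The lower bounds rest on three conditions. The network must hold its output during waking rest. Sleep must be signaled only by the strength of additive, isotropic noise, apart from the momentum allowed in Theorem 4. For the asymptotic statements, $N$ is fixed, and weights and activity grow more slowly than any power of $T$. A separate sleep input, adaptation, or momentum that also raises the sampling temperature falls outside these conditions.

The two limits have different origins. In a score network, one energy barrier both protects the memory and obstructs reactivation, and doubling the variance only halves the logarithm of the crossing time. A general network can measure its noise and release the memory once the evidence suffices. Theorem 1 limits the rate of this measurement to $c\Lambda$ nats per time constant. For $N$ neurons without inhibitory self-connections and doubled variance, that rate is $N/8$, and a mutually inhibitory population nearly attains it.

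The separation is asymptotic, and it need not be visible at moderate $T$ in large networks. For example, with $N=\Lambda=128$, $K=100$, $T=10^4$ and $t=10$, Eq. 9 requires only $\kappa\ge1.08$. Our networks are also designed by hand. They show that accurate integration, long retention and directed, compressed reactivation are compatible under the protocol of Krishna et al. They do not show that training finds such solutions.

The results suggest a way to distinguish the two mechanisms. If retention is strengthened while the noise ratio stays fixed, then in the regime studied here the latency of a score network must grow at least as a power of the retention time. Logarithmic growth would indicate a drift that is not a score, or a sleep signal other than noise.

## Supplementary Material

### A Sharpness of the Comparison Inequality

Fix $\Lambda>0$ and $\rho>\kappa$, and let the horizon $t$ tend to infinity. In two dimensions, put $Y=\sqrt{2\Lambda}\,r_1$ and

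$$
\mathbf b(\mathbf r)=\big(-\Lambda r_1,\ t\min(Y^2,t^2)\big),\qquad E=[-t,t]\times[\rho t^2,t^3].
$$

Start uniformly on the unit square. The divergence is $-\Lambda$, and we may take $V=\Lambda t+O(\ln t)$.

At rest, reaching $E$ requires $\int_0^tY^2\ge(\rho-\delta)t$ for any fixed $\delta>0$, except on an event of probability $e^{-\Omega(t^3)}$. Use Eq. 19 with $\omega=\Lambda$ and $\alpha=(\rho-1)/(2\rho)$, and let $\delta\downarrow0$. This gives

$$
\liminf_{t\to\infty}\frac{\ln(1/p_t(E))}{V}\ge\frac{(\rho-1)^2}{4\rho}=\sinh^2\!\big(\tfrac12\ln\rho\big).
$$

In quiescence, take $\rho'>\rho$ and change the relaxation rate of $r_1$ to $\Lambda'=\Lambda\kappa/\rho'$. The time average of $Y^2$ then tends to $\rho'$, so $E$ has probability tending to one. By Girsanov's theorem, the change has relative entropy $(1+o(1))\,t(\Lambda-\Lambda')^2/(4\Lambda')$. Applying the data processing inequality to $E$ and letting $\rho'\downarrow\rho$ gives

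$$
\limsup_{t\to\infty}\frac{\ln(1/\tilde p_t(E))}{V}\le\sinh^2\!\big(\tfrac12\ln\rho-\tfrac12\ln\kappa\big).
$$

Together with Eq. 4, these bounds force equality in the limit for every $\rho>\kappa$.

### B Sharpness of the Exponent for Score Networks

Fix $\eta>0$, and let $N=1$ and $\Gamma=\ln T$. Define

$$
U(r)=\tfrac12(1+\eta)\Gamma\big(1-\cos(r/\Gamma)\big)\qquad\text{for }|r|\le2\pi\Gamma,
$$

and continue $U$ with constant second derivative outside this interval. Take $\mathbf D=\varepsilon/(\pi\Gamma)$, $\mathbf o_*=0$ and $K=\Gamma^2$, with $r(0)$ uniform on $[-1,1]$.

Leaving $S$ requires climbing a barrier of height $(1+\eta)\Gamma$. The argument for Eq. 12, with $\kappa$ replaced by $1$, bounds the probability of doing so by time $T$ by $T^{-\eta+o(1)}$. Leaving $\mathcal B$ requires a climb of order $\Gamma^3$, which the same argument excludes during quiescence. The family is therefore admissible.

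The latency is the exit time from $(-2\pi\Gamma,2\pi\Gamma)$. On this interval $U$ oscillates by $(1+\eta)\Gamma$. The one-dimensional formula for mean exit times gives $\mathbb ER=O(\Gamma^2e^{(1+\eta)\Gamma/\kappa})$. Hence $R\le T^{(1+\eta)/\kappa+o(1)}$ with high probability, and the exponent $1/\kappa$ in Theorem 4 is optimal.
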